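\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sV}{\mathsf{V}}

\begin{document}
\pagestyle{plain}
\title{A Square-Root Law for the Secrecy Exponent of Stable Minimum Storage Cooperative Regenerating Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A minimum storage cooperative regenerating (MSCR) code of dimension $k$ repairs $t$ nodes at once from $d$ helpers. It is \emph{stable} if the message from a helper to a failed node depends on no other participant. Huang, Parampalli and Xian introduced stable codes and, for $l_2\le t\le k$, found their secrecy capacity against an eavesdropper who sees every repair of $l_2$ nodes. We treat arbitrary $l_2$, for $\sigma=d-k\ge1$ and $t\ge2$.

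Let $q$ be the positive root of $\sigma q+\sigma(t-1)q^2/2=1$. We construct linear stable MSCR codes whose normalized secrecy capacity is at least a constant times $(1+q)^{-l_2}/(l_2+1)$, with the constant depending only on $\sigma$ and $t$. For $t=2$ and $t=3$, the exponent $\ln(1+q)$ is optimal among all stable codes, linear or not. For $t\ge4$, it is optimal within a factor $\sqrt2$, and within $\sqrt{1+1/\sigma}$ among linear stable codes. Thus the optimal exponent of stable codes has order $1/\sqrt{\sigma(\sigma+t)}$. For $t=2$ and even $l_2$, we also determine the exact optimum over all MSCR codes, stable or not.
\end{abstract}

\section{INTRODUCTION}

A distributed storage system replaces failed nodes by downloading data from surviving ones. An eavesdropper who records these downloads can learn much more than the repaired nodes store. This paper asks how much data can stay secret when several nodes are repaired together and many nodes are watched.

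\subsection{Regenerating Codes}

A regenerating code \cite{Dim} spreads a file over $n$ nodes of size $\alpha$. Any $k$ nodes determine the file, and any $d$ helpers can rebuild a lost node by sending $\beta$ symbols each. Minimum storage regenerating (MSR) codes have file size $k\alpha$ and $\alpha=(d-k+1)\beta$.

\subsection{Cooperative Regenerating Codes}

In cooperative repair \cite{Hu,SH}, $t$ new nodes download from the helpers and then exchange data. At the minimum storage point every link carries $\beta=\alpha/(d-k+t)$ symbols. Scalar MSCR codes are known for $d=k$ and for low rates \cite{SH,LL,ZZ}. Ye and Barg \cite{YB} covered all parameters. Later constructions reduce the node size or the amount of data accessed \cite{Ye,ZLH,ZXL}.

\subsection{Secrecy Concerns in Distributed Storage}

The $\{l_1,l_2\}$-eavesdropper of Shah, Rashmi and Kumar \cite{SRK} reads $l_1$ nodes and sees the repair downloads of $l_2$ others, where $l_1+l_2<k$. We write the secrecy capacity of a code as
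\[
B^{(s)}=\rho\,(k-l_1-l_2)\alpha .
\]
So $\rho$ is the fraction of the remaining data that survives the leakage caused by repair. Throughout, $\sigma=d-k\ge1$ and $t\ge2$.

{\bf Related work (secure regenerating codes):} Following Rawat et al.\ \cite{RKSV}, Goparaju et al.\ \cite{Gop} proved that linear MSR codes have $\rho\le(1+1/\sigma)^{-l_2}$. This bound is attained \cite{Raw,RK}.

{\bf Related work (secure cooperative regenerating codes):} Koyluoglu, Rawat and Vishwanath \cite{KRV} began the study of secure cooperative repair. Huang, Parampalli and Xian \cite{HPX} observed that a single node can leak the whole file if its downloads vary with the repair group, and they proposed stable codes as the remedy. They proved that every stable code has $\rho=1-l_2/(\sigma+t)$ when $l_2\le t\le k$, and they analyzed a stable code with $d=k$. They asked for more stable codes and for the secrecy capacity in the remaining cases. For $d>k$ and $l_2>t$, we know of no published result that gives the optimal value of $\rho$ or its rate of decay in $l_2$.

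{\bf Contributions:} For $M\ge0$, let
\begin{equation}\label{eq:q}
q(M)=\frac{2}{\sigma+\sqrt{\sigma^2+4M}},\qquad \lambda(M)=\frac1{1+q(M)} .
\end{equation}
Thus $q(M)$ is the positive root of $\sigma q+Mq^2=1$, and the MSR value above is $\lambda(0)^{l_2}$. Put
\[
M_0=\frac{\sigma(t-1)}2,\qquad M_1=M_0+\frac{t-3}2,\qquad M_2=M_0+\frac{\sigma(t-3)}2 .
\]
The first two statements below hold up to factors polynomial in $l_2$, for fixed $\sigma$ and $t$, uniformly in $n$, $k$ and $l_1$.
\begin{enumerate}
\item For every $t\ge2$, there are linear stable codes with $\rho\ge\lambda(M_0)^{l_2}$ (Theorem \ref{th:ach}). This is exponentially larger than the best value for linear MSR codes with the same $k$ and $d$.
\item For $t\ge3$, every stable code has $\rho\le\lambda(M_2)^{l_2}$, and every linear stable code has $\rho\le\lambda(M_1)^{l_2}$ (Theorem \ref{th:conv}). For $t=3$ we have $M_0=M_1=M_2$.
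\item For $t=2$ and even $l_2$, the maximum of $\rho$ over all MSCR codes is exactly $\lambda(M_0)^{l_2}=(\sigma/(\sigma+2))^{l_2/2}$ (Theorem \ref{th:two}). Our code attaining this value is not stable.
\end{enumerate}
These results determine the exponent of stable codes for $t=2,3$ and its order of magnitude for all $t$ (Corollary \ref{cor}). For $t\ge4$ the exact exponent remains open.

We use several known techniques. Adding a node's own symbols to other parity checks is in the spirit of piggybacking \cite{RSR} and of optimal-access codes \cite{YB2}. Combining copies of a code in the repair data appears in \cite[Section 3.2]{HPX} and \cite{Ye}. Lemma \ref{lem:cut} is a cooperative form of the iteration in \cite{Gop}. The new ingredients are the two-stage decoding of Lemma \ref{lem:dec}, its realization at the MSCR point, and the converse built on Lemma \ref{lem:pair}.

\subsection{Organization}

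Section 2 fixes the model. Section 3 constructs the codes. Section 4 proves the information inequalities. Section 5 derives the main theorems, and Section 6 lists what remains open.

\section{PRELIMINARIES}

{\bf A. \emph{Repair Terminology}:} We use the model of \cite{HPX}, with $n\ge d+t$ and $\alpha=(\sigma+t)\beta$. Node $m$ stores $W_m$. Any $k$ of the $W_m$ are independent, have entropy $\alpha$ each, and determine all the others. Let $C$ be any \emph{repair group} of $t$ nodes and $D$ any disjoint set of $d$ helpers. Each $m\in D$ sends each $j\in C$ a function $S_m^j$ of $W_m$, called the \emph{repair data}. Then each $i\in C$ sends each other $j\in C$ a function of its own repair data, called the \emph{exchanging data}. Every message has $\beta$ symbols, and node $j$ must recover $W_j$ exactly.

The code is \emph{stable} if $S_m^j$ does not depend on $C$ or $D$. It is \emph{linear} if all stored and transmitted symbols are linear forms in a uniformly distributed file.

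{\bf B. \emph{Parameter Notations}:} We write $[n]=\{1,\dots,n\}$, $W_A=(W_m)_{m\in A}$, and $S_A^F=(S_m^j: m\in A,\ j\in F,\ m\ne j)$. For a stable code, let $Z_F=(W_F,S_{[n]}^F)$. Braces around singletons and pairs are often omitted. Two random variables are \emph{equivalent} if each is a function of the other.

{\bf C. \emph{Eavesdropping Model}:} For disjoint sets $E,F$ of sizes $l_1,l_2$, the eavesdropper sees $W_E$ and $\tilde S^F$. Here $\tilde S^F$ consists of all repair and exchanging data sent to nodes of $F$, over all $C$ and $D$. The secrecy capacity of the code is
\[
B^{(s)}=k\alpha-\max_{E,F}H(W_E,\tilde S^F).
\]
No larger file can be stored secretly in the code. For a linear code, this size is attained by Gabidulin precoding over an extension field \cite{RKSV}, \cite[Lemma 1]{HPX}.

{\bf D. \emph{Known Properties}:} We quote two facts about any one repair in any MSCR code \cite[Lemmas 2 and 3]{HPX}.
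\begin{itemize}
\item[(F1)] If $t\le k$, then $H(S_D^C)=dt\beta$, and $S_D^C$ is a function of $(W_C,S_A^C)$ for every $A\subset D$ of size $k-t$.
\item[(F2)] Everything that $j\in C$ receives is a function of $(W_j,S_A^j)$, for every $A\subset D$ of size $k-1$.
\end{itemize}
The next lemma is essentially \cite[Lemmas 4 and 5, Theorem 1]{HPX}.

\begin{lemma}\label{lem:prod}
In a stable code, let $|F|<k$ and let $I\supset F$ have size $k$. Then $\tilde S^F$, $Z_F$ and $(W_F,S^F_{I\setminus F})$ are equivalent. The number
\[
c(F)=H(W_m\mid S_m^F)=H(W_m\mid Z_F)
\]
is the same for all $m\notin F$, and $\rho=\min_{|F|=l_2}c(F)/\alpha$.
\end{lemma}

\begin{proof}
Any $k$ nodes other than $j$ lie in a common helper set for $j$. By stability and (F2), $Z_j$ is therefore a function of $W_j$ and the repair data from any $k-1$ nodes. By (F2), $Z_j$ determines all exchanging data sent to $j$. This proves the equivalences.

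Hence the $W_m$, $m\in I\setminus F$, are independent given $Z_F$, with entropies $H(W_m\mid S_m^F)$. These entropies sum to $k\alpha-H(Z_F)$ for every $I$. Changing one element of $I$ shows that they are equal. Taking $I\supset E\cup F$ gives the formula for $\rho$. \qed
\end{proof}

\section{CONSTRUCTION OF MSCR CODES}

Each node will store symbols indexed by sets of letters, and node $j$ will be repaired from the symbols whose index contains one particular letter. If adding such a letter multiplies the symbol size by $q$, then a fraction $(1+q)^{-l_2}$ of the data avoids the letters of $l_2$ given nodes. The task is to make $q$ small.

\subsection{The Base Code}

Fix distinct $x_1,\dots,x_n$ in a finite field $\F$. Let $z_m=(1,x_m)\in\F^2$, and let $\varphi_m(b_1,b_2)=b_2-x_mb_1$. Then $\varphi_m(z_m)=0$, and any two of the forms $\varphi_m$ are independent.

Fix $K\ge0$. A \emph{letter} is a pair $y=(m,\kappa)$ with $m\in[n]$ and $0\le\kappa\le K$. It is \emph{main} if $\kappa=0$ and \emph{auxiliary} otherwise. Its degree $|y|$ is $(1,0)$ in the first case and $(0,1)$ in the second. A \emph{word} $\omega$ is a set of letters, and $|\omega|$ is the sum of their degrees.

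For each of the finitely many degrees $\mu$ that occur below, we will choose $\F$-vector spaces with
\begin{equation}\label{eq:spaces}
\sV_\mu=\sA_\mu\oplus(\F^2\otimes\sB_\mu),\qquad
\sV_\mu^{\sigma}=(\F^2\otimes\sG_\mu)\oplus\sR_\mu,\qquad \sB_\mu^\sigma\subset\sG_\mu .
\end{equation}
Here $\sV_\mu^\sigma$ is the sum of $\sigma$ copies of $\sV_\mu$. Its subspace $(\F^2\otimes\sB_\mu)^\sigma$ is identified in the natural way with $\F^2\otimes\sB_\mu^\sigma\subset\F^2\otimes\sG_\mu$. With $\mu'=\mu+(1,0)$, we also require identifications
\begin{equation}\label{eq:ident}
\sB_\mu=\sG_{\mu'},\qquad \sA_\mu=\sB_{\mu'}^{\,t-1}\oplus\sR_{\mu'} .
\end{equation}
For $v=(a,b)\in\sV_\mu$, put $\varphi_j(v)=(\varphi_j\otimes1)b\in\sB_\mu$ and $U_j(v)=(a,\varphi_j(v))$. Note that
\begin{equation}\label{eq:two}
U_j(v)\text{ and }\varphi_i(v)\text{ together determine }v\text{ whenever }i\ne j .
\end{equation}

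Number the parity checks $e=0,\dots,n-k-1$. Call the first $n-d-t+1$ of them \emph{low}, the next $t-1$ \emph{middle}, and the last $\sigma$ \emph{high}. Each letter $y$ has linear maps $T_y^e:\sV_\mu\to\sV_{\mu+|y|}$, which vanish for low $e$. We regard the $\sigma$ high values as one element of $(\F^2\otimes\sG_{\mu+|y|})\oplus\sR_{\mu+|y|}$.
\begin{itemize}
\item Let $y=(m,0)$. Given $v=(a,b)$, write $a=(a_1,\dots,a_{t-1},a_*)$ by (\ref{eq:ident}). The $h$th middle value is $(0,z_m\otimes a_h)$, and the high values are $(b,a_*)$. Together these values determine $v$.
\item Let $y=(m,\kappa)$ be auxiliary. The middle values are zero. The high values are given by a map with kernel $\sL_m^\kappa$, specified in Section 3.2. On $\F^2\otimes\sB_\mu$, its component in $\F^2\otimes\sG_{\mu+|y|}$ will have the form $1\otimes\psi$.
\end{itemize}
These definitions and (\ref{eq:spaces}) give the following property, for all $j$, $m$ and $y$.
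\begin{itemize}
\item[($*$)] Apply $\varphi_j\otimes1$ to the $\F^2\otimes\sG$ component of $(T_y^ev)_{e\text{ high}}$ or of $(x_m^ev)_{e\text{ high}}$. The result is a function of $U_j(v)$.
\end{itemize}

In the code $\mathcal C_\nu$, node $m$ stores a vector $w_m(\omega)\in\sV_{\nu+|\omega|}$ for every word $\omega$, subject to
\begin{equation}\label{eq:check}
\sum_{m=1}^n x_m^e\,w_m(\omega)+\sum_{y=(m,\kappa)\in\omega}T_y^e\,w_m(\omega\setminus y)=0
\qquad\text{for all }\omega,e .
\end{equation}
This code is MDS of dimension $k$. Indeed, fix arbitrary contents for any $k$ nodes. By induction on the number of letters in $\omega$, (\ref{eq:check}) is an invertible Vandermonde system for the other $n-k$ vectors $w_m(\omega)$.

For a letter $y$, define $(\partial_yw)_m(\omega)=w_m(\omega\cup y)$ if $y\notin\omega$, and $(\partial_yw)_m(\omega)=0$ otherwise. Maps such as $U_j$ and $\varphi_j$ act on node contents word by word.

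\begin{lemma}\label{lem:dec}
Let $y=(j,\kappa)$, $w\in\mathcal C_\nu$, $u\in\mathcal C_{\nu+|y|}$ and $s=\partial_yw+u$.
\begin{enumerate}
\item[(i)] If $y$ is auxiliary, any $d$ of the $s_m$ determine all the $s_m$, and also $w_j$ modulo $\sL_j^\kappa$.
\item[(ii)] If $y$ is main, any $d$ of the $s_m$ determine all the $U_j(s_m)$, and also $\varphi_j(w_j)$ and $\varphi_j(u_j)$.
\item[(iii)] If $y$ is main, any $d+t-1$ of the $s_m$ determine $w_j$ and $u_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $p(\omega)=w_j(\omega)$ if $y\notin\omega$, and $p(\omega)=u_j(\omega\setminus y)$ if $y\in\omega$. Take the check of $u$ at $\omega$ and, when $y\notin\omega$, add the check of $w$ at $\omega\cup y$. This gives
\begin{equation}\label{eq:s}
\sum_m x_m^e\,s_m(\omega)+\sum_{y'=(m,\kappa')\in\omega\setminus y}T_{y'}^e\,s_m(\omega\setminus y')+T_y^e\,p(\omega)=0 .
\end{equation}
For $y\notin\omega$ we have $w_j(\omega\cup y)=s_j(\omega)-p(\omega\cup y)$ and $u_j(\omega\cup y)=s_j(\omega\cup y)$. So $s_j$ and $p$ determine $w_j$ and $u_j$. The same holds after applying $\varphi_j$ to all four, or after reducing all four modulo $\sL_j^\kappa$.

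(i) The $n-d$ low and middle equations in (\ref{eq:s}) do not involve $p$. They give the $n-d$ unknown vectors $s_m(\omega)$, by induction on the number of letters. The high equations then give $p$ modulo $\sL_j^\kappa$.

(ii) Apply $U_j$ to the low and middle equations. The term in $p$ disappears because $\varphi_j(z_j)=0$. The second sum depends only on the $\sA$-components at shorter words, and $U_j$ retains these components. So the same induction gives every $U_j(s_m(\omega))$. Now apply $\varphi_j\otimes 1$ to the $\F^2\otimes\sG$ component of the high equations. By ($*$) both sums are known, and the last term becomes $\varphi_j(p(\omega))$.

(iii) The $n-d-t+1$ low equations give the unknown $s_m$. The other equations give all the values $T_y^ep(\omega)$, and hence $p$. \qed
\end{proof}

\subsection{A Stable MSCR Code}

Parts (ii) and (iii) suggest a repair scheme: the new nodes run (ii), supply one another with the missing components by (\ref{eq:two}), and then run (iii). To meet the MSCR bandwidth exactly, we add further codewords to the repair data as masks. The auxiliary letters let each node learn the part of its masks that it needs before the exchange.

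$\bullet$ {\bf Parameters:} Let $q_0=q(M_0)$, so that $q_0<1/\sigma$. Take $K\ge2$ with $q_0(1+2/K)<1/\sigma$, and a rational number $q$ with
\begin{equation}\label{eq:qchoice}
q_0(1+1/K)\le q\le q_0(1+2/K).
\end{equation}
Define positive rationals $\gamma,\eta,q'$ by
\[
\sigma q+\gamma M_0q^2=1,\qquad \eta=\frac{\gamma\sigma q}2,\qquad \sigma q'=1-\frac{1-\eta}K .
\]
Then $\gamma\le(q_0/q)^2\le1-1/K$ and $2\eta<\gamma$. Also
\begin{equation}\label{eq:bal}
\sigma q+(t-1)\eta q=1 .
\end{equation}
For $\mu=(\mu_1,\mu_2)$, let $N_\mu=Nq^{\mu_1}q'^{\mu_2}$. The integer $N$ is chosen so that all dimensions below are integers. Give $\sA_\mu,\sB_\mu,\sG_\mu,\sR_\mu$ the respective dimensions
\[
(1-2\eta)N_\mu,\qquad \eta N_\mu,\qquad \gamma\sigma N_\mu/2,\qquad(1-\gamma)\sigma N_\mu .
\]
The decompositions (\ref{eq:spaces}) exist because $2\eta<\gamma$. The identifications (\ref{eq:ident}) exist by the definition of $\eta$ and (\ref{eq:bal}).

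Split each $\sA_\mu$ and each $\sB_\mu$ into $K$ blocks of equal dimension, denoted $\sA^{(\kappa)}$ and $\sB^{(\kappa)}$. In every degree, set
\[
\sL_m^\kappa=\sA^{(\kappa)}\oplus(z_m\otimes\sB^{(\kappa)}).
\]
For fixed $m$, these $K$ subspaces are independent, and $\varphi_m$ vanishes on each of them.

Let $\mu''=\mu+(0,1)$. The high map of the auxiliary letter $(m,\kappa)$ is defined on the blocks of $\sV_\mu$ as follows.
\begin{itemize}
\item On $\F^2\otimes\bigoplus_{\kappa'\ne\kappa}\sB^{(\kappa')}$, use $1\otimes\psi$, where $\psi$ is an injection into $\sG_{\mu''}$. It exists because $\sigma q(1-1/K)\le\sigma q'$.
\item On $\F^2\otimes\sB^{(\kappa)}$, use $\varphi_m$ followed by an injection into $\sR_{\mu''}$. It exists because $1-\gamma\ge1/K$ and $\sigma q'\ge1/2>\eta$.
\item Send $\sA^{(\kappa)}$ to zero. Map the other blocks of $\sA_\mu$ isomorphically onto a complement of the two preceding images. The dimensions agree because $\sigma N_{\mu''}=N_\mu-\dim\sL_m^\kappa$.
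\end{itemize}
This map has kernel $\sL_m^\kappa$ and the form required in Section 3.1.

$\bullet$ {\bf Coding Scheme:} Store the independent codewords
\[
w\in\mathcal C_{(0,0)},\qquad u^0,\ u^{\kappa,h}\in\mathcal C_{(1,0)},\qquad v^{\kappa,h,r}\in\mathcal C_{(1,1)},
\]
where $1\le\kappa\le K$, $1\le h\le t-1$ and $0\le r\le t-1$. Form the polynomials
\[
u[x]=u^0+\sum_{h}x^h\sum_\kappa u^{\kappa,h},\qquad v^{\kappa,h}[x]=\sum_r x^r\,v^{\kappa,h,r}.
\]
The repair data $S_m^j$ consists of the node-$m$ components of
\[
s^j=\partial_{(j,0)}w+u[x_j]\qquad\text{and all}\qquad s^{j,\kappa,h}=\partial_{(j,\kappa)}u^{\kappa,h}+v^{\kappa,h}[x_j].
\]

\begin{lemma}\label{lem:stable}
This is a linear stable MSCR code, and it has $\rho\ge(1+q)^{-l_2}/(Kt^2)$.
\end{lemma}

\begin{proof}
The code is MDS, and $S_m^j$ does not depend on $C$ or $D$. The node size of $\mathcal C_\nu$ is $\Lambda q^{\nu_1}q'^{\nu_2}$, where $\Lambda=N(1+q)^n(1+q')^{nK}$. Therefore
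\[
\alpha=\Lambda\big(1+q+K(t-1)q(1+tq')\big),\qquad \beta=\Lambda\big(q+K(t-1)qq'\big).
\]
By the definition of $q'$ and (\ref{eq:bal}),
\[
(\sigma+t)\beta/\Lambda=(\sigma+t)q-(t-1)(1-\eta)q+K(t-1)q(1+tq')=\alpha/\Lambda .
\]
We now repair any group $C$ from any helper set $D$.

\emph{\textbf{Step 1}}. By Lemma \ref{lem:dec}(i), each $i\in C$ computes all the $s_m^{i,\kappa,h}$, and each $u_i^{\kappa,h}$ modulo $\sL_i^\kappa$. In particular it knows $\varphi_i(u_i^{\kappa,h})$. By Lemma \ref{lem:dec}(ii), it computes all the $U_i(s_m^i)$, together with $\varphi_i(w_i)$ and $\varphi_i(u[x_i]_i)$. By subtraction it obtains $\varphi_i(u^0_i)$. Hence it knows $\varphi_i(s_i^j)$ for every $j$.

\emph{\textbf{Step 2}}. Node $i$ sends each other $j\in C$ the data
\[
U_i(s_j^i),\qquad \varphi_i(s_i^j),\qquad\text{and all } s_j^{i,\kappa,h}.
\]
The three parts have sizes $(1-\eta)q\Lambda$, $\eta q\Lambda$ and $K(t-1)qq'\Lambda$. Their total is $\beta$.

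\emph{\textbf{Step 3}}. For each $i\in C\setminus j$, node $j$ has computed $U_j(s_i^j)$ and $\varphi_j(s_j^i)$, and has received $\varphi_i(s_i^j)$ and $U_i(s_j^i)$. By (\ref{eq:two}) it knows both $s_i^j$ and $s_j^i$. It thus has $d+t-1$ components of $s^j$, and Lemma \ref{lem:dec}(iii) gives $w_j$ and $u[x_j]_j$.

Removing the contribution of $w_j$ from each $s_j^i$ gives $u[x_i]_j$ for all $i\in C$. Interpolation gives $u_j^0$ and each sum $\sum_\kappa u_j^{\kappa,h}$. The summands are known modulo the independent subspaces $\sL_j^\kappa$, so the sum determines them. Finally, node $j$ knows $s_j^{i,\kappa,h}$ for all $i\in C$. This gives $t$ values of the polynomial $v^{\kappa,h}[x]_j$, and hence its coefficients. So $W_j$ is recovered.

For the secrecy bound, consider the contents of a node $m\notin F$ in which all masks vanish and $w_m$ is supported on words containing no letter $(f,0)$ with $f\in F$. These contents have $S_m^F=0$, and they form a space of dimension $\Lambda(1+q)^{-l_2}$. Since $q,q'\le1$, we have $\alpha\le Kt^2\Lambda$. Lemma \ref{lem:prod} completes the proof. \qed
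\end{proof}

\subsection{An Unstable MSCR Code for Two Failures}

For $t=2$ the masks can be dropped if stability is not required.

\begin{lemma}\label{lem:unst}
For $t=2\le k$, there is a linear MSCR code with $\rho\ge(\sigma/(\sigma+2))^{l_2/2}$ for every even $l_2$.
\end{lemma}

\begin{proof}
Take $K=0$, so that words are subsets of $[n]$ and degrees are integers. Put $N_{n+2}=N_{n+3}=2^{n+4}$, and define
\[
N_h=\sigma N_{h+1}+\sigma N_{h+2}/2\qquad(0\le h\le n+1).
\]
All these numbers are multiples of $4$. Choose $\dim\sA_h=\sigma N_{h+2}/2$, $\dim\sB_h=\sigma N_{h+1}/2$, $\dim\sG_h=\sigma N_h/2$ and $\sR_h=0$. Then (\ref{eq:spaces}) and (\ref{eq:ident}) can be satisfied.

In a node of $\mathcal C_0$, the words avoiding $l$ given letters carry $a_l=\sum_h\binom{n-l}hN_h$ symbols. The recurrence gives
\[
a_l=\sum_h\binom{n-l-2}h(N_h+2N_{h+1}+N_{h+2})=\frac{\sigma+2}\sigma\,a_{l+2}.
\]
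To repair $\{i,j\}$, node $i$ downloads the symbols at all words containing $i$. Node $j$ downloads those at all words containing $j$ but not $i$. Let $\beta_i,\beta_j$ be the amounts per helper. Their sum is $\beta:=a_0-a_2=2a_0/(\sigma+2)$.

The pooled downloads determine $W_i$ and $W_j$, by Lemma \ref{lem:dec}(ii) with $u=0$, then (\ref{eq:two}), then Lemma \ref{lem:dec}(iii). So their entropy is at least $2a_0+(k-2)\beta=d\beta$, and all downloaded symbols are independent.

The family of words requested by either node $f\in\{i,j\}$ is closed under deleting letters other than $f$. By (\ref{eq:check}) and induction, $W_f$ and the symbols of $k-1$ other nodes on this family determine the symbols of all nodes on it. Hence
\[
H(W_f\mid S_D^f)\le a_0+(k-1)\beta_f-d\beta_f=a_0-(\sigma+1)\beta_f .
\]
Choose linear forms in $W_i$ that are a basis of $W_i$ modulo $S_D^i$. Each is the sum of a form in $S_D^i$ and a form in $S_D^j$. Let $j$ send $i$ the second summands, and do the same in the other direction. This repairs both nodes, and the two messages have total size at most $2a_0-(\sigma+1)\beta=\beta$.

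Now use two copies of $\mathcal C_0$, with the roles of $i$ and $j$ reversed in the second copy. Every link carries at most $\beta$ symbols, and $\alpha=2a_0=(\sigma+2)\beta$. So this is an MSCR code.

The exchanging data received by a node $f$ is a function of $(W_f,S_D^f)$. Therefore everything sent to $f$ in any repair is determined by $W_f$ and the symbols of $k-1$ other nodes at words containing $f$. This gives $\rho\ge a_{l_2}/a_0$. \qed
\end{proof}

\section{INFORMATION THEORETIC FEATURES OF MSCR CODES}

In this section all node sets lie in $[d+t]$. Linearity is assumed only in Section 4.3.

\subsection{Properties of General MSCR Codes}

\begin{lemma}\label{lem:cut}
Every MSCR code has $\rho\le(\sigma/(\sigma+t))^{\lfloor l_2/t\rfloor}$.
\end{lemma}

\begin{proof}
We may assume that $r=\lfloor l_2/t\rfloor\ge1$. Choose disjoint groups $C_1,\dots,C_r\subset F$, each repaired from the other $d$ nodes of $[d+t]$. Let $Y_h$ consist of the repair data of the first $h$ groups.

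Let $I$ be a $k$-set containing these $h$ groups. By (F1), $Y_h$ is equivalent to a tuple of functions of the individual $W_m$, $m\in I$. As in Lemma \ref{lem:prod}, these $W_m$ are independent given $Y_h$, and $H(W_m\mid Y_h)$ has a common value $y_h$ for all $m$ outside the groups.

For $h<r$, choose $I$ to contain $C=C_{h+1}$ as well. Exactly $\sigma+t$ helpers of $C$ lie outside $I$. Hence
\[
ty_h=H(W_C\mid Y_h,W_{I\setminus C})\le\sum_{m\notin I}H(S_m^C\mid Y_h)\le(\sigma+t)(y_h-y_{h+1}).
\]
So $y_{h+1}\le\sigma y_h/(\sigma+t)$. Finally, $y_0=\alpha$ and $B^{(s)}\le(k-l_1-l_2)y_r$. \qed
\end{proof}

\subsection{Properties of Stable MSCR Codes}

For the rest of this section the code is stable and $3\le t\le k$. The key fact is that two new nodes jointly know the messages they would have sent each other as helpers.

\begin{lemma}\label{lem:pair}
If $|D|=d$ and $i,j\notin D$ are distinct, then $S_i^j$ and $S_j^i$ are functions of $S_D^{ij}=(S_D^i,S_D^j)$.
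\end{lemma}

\begin{proof}
Given $S_D^{ij}$, each of $i,j$ lacks only $t-2$ exchanged messages. Thus
\[
H(W_i\mid S_D^{ij})+H(W_j\mid S_D^{ij})\le2(t-2)\beta .
\]
By (F1) and the independence of any $k$ nodes,
\[
H(W_i,W_j\mid S_D^{ij})\ge2\alpha+2(k-2)\beta-2d\beta=2(t-2)\beta .
\]
So $I(W_i;W_j\mid S_D^{ij})=0$. The message $S_i^j$ is a function of $W_i$, and by Lemma \ref{lem:prod} it is also a function of $(W_j,S_D^j)$. Therefore $H(S_i^j\mid S_D^{ij})=0$. The same argument applies to $S_j^i$. \qed
\end{proof}

Fix $F\subset D$ with $|F|=l$ and $|D|=d$, and fix distinct $i,j\notin D$. A bar will denote the average over all permutations of $[d+t]$. Define
\[
c_l=\overline{c(F)},\quad \Delta_l=c_l-c_{l+1},\quad
g_l=\overline H(W_i\mid Z_F,S_D^i),\quad f_l=\overline H(W_i\mid Z_F,S_{D\cup j}^i).
\]
For $m\in D\setminus F$, Lemma \ref{lem:prod} gives $\overline H(S_m^j\mid Z_F)=\Delta_l$ when $l\le k-2$, and $\overline H(S_m^j\mid Z_F,S_m^i)=\Delta_{l+1}$ when $l\le k-3$. In particular, $\Delta_l$ is nonnegative and nonincreasing.

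\begin{lemma}\label{lem:ineq}
For $l\le k-2$ we have $f_l\le c_{l+1}$. For $l\le k-3$ we have
\begin{align}
2f_{l+1}&\ge2c_{l+2}-\sigma(\Delta_l+\Delta_{l+1}),\label{eq:a}\\
g_l+c_{l+1}&\le2f_{l+1}+(\sigma+2)\Delta_{l+1},\label{eq:b}\\
g_l&\le f_{l+1}+\Delta_{l+1},\label{eq:c}\\
(t-1)f_l&\le(t-2)g_l\qquad\text{if also }l\ge t-1.\label{eq:d}
\end{align}
\end{lemma}

\begin{proof}
\textbf{1}. The pair $(W_i,S_D^i)$ is equivalent to $Z_i$. So Lemma \ref{lem:prod} gives
\begin{equation}\label{eq:one}
\overline H(S_D^i\mid Z_F)=c_l+(k-l-1)\Delta_l-g_l .
\end{equation}
Any $k-l$ nodes of $D\setminus F$ are independent given $Z_F$. Thus the left side is at least $(k-l)\Delta_l$, and $f_l\le g_l\le c_{l+1}$.

\textbf{2}. Choose $A\subset D\setminus F$ of size $k-l-2$, and put
\[
Y=\big(W_F,\ S_A^{F\cup\{i,j\}},\ S_i^{F\cup j},\ S_j^{F\cup i}\big).
\]
This is a tuple of functions of $k$ individual nodes, so $W_i$ and $W_j$ are independent given $Y$. By Lemma \ref{lem:prod}, $Y$ determines $Z_F$, $(Y,W_i)$ determines $S_D^i$, and $(Y,W_j)$ determines $S_D^j$. By Lemma \ref{lem:pair}, $Y$ is a function of $(Z_F,S_D^{ij})$.

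It follows that $W_i$ and $W_j$ are independent given $(Z_F,S_D^{ij})$. Consequently
\[
H(W_i\mid Z_F,S_D^{ij})=H(W_i\mid Z_F,S_D^{ij},W_j)=H(W_i\mid Z_{F\cup j},S^i_{D\cup j}).
\]
The average of the right side is $f_{l+1}$. Subtracting $2f_{l+1}$ from $\overline H(Z_i,Z_j\mid Z_F)$ gives
\begin{equation}\label{eq:both}
\overline H(S_D^{ij}\mid Z_F)=2c_l+(k-l-2)(\Delta_l+\Delta_{l+1})-2f_{l+1}.
\end{equation}

\textbf{3}. The left side of (\ref{eq:both}) is at most each of
\begin{gather*}
(d-l)(\Delta_l+\Delta_{l+1}),\qquad \overline H(S_D^i\mid Z_F)+(d-l)\Delta_{l+1},\\
2\overline H(S_D^i\mid Z_F)-(k-l)(\Delta_l-\Delta_{l+1}).
\end{gather*}
The first two bounds follow from subadditivity over $D\setminus F$. For the third, each of $k-l$ conditionally independent helpers contributes $\Delta_l-\Delta_{l+1}$ on average to $I(S_D^i;S_D^j\mid Z_F)$. Substituting (\ref{eq:one}) and (\ref{eq:both}) gives (\ref{eq:a}), (\ref{eq:b}) and (\ref{eq:c}), respectively.

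\textbf{4}. Since $S_j^i$ is a function of $(W_i,S_D^i)$, we have
\begin{equation}\label{eq:delta}
\overline H(S_j^i\mid Z_F,S_D^i)=g_l-f_l .
\end{equation}
If $l\ge t-1$, node $i$ can be repaired in a group contained in $F\cup i$. Its incoming exchanging data is then a function of $Z_F$. So $W_i$ is a function of $(Z_F,S^i_{[d+t]})$. There are $t-2$ nodes outside $D\cup\{i,j\}$, and (\ref{eq:delta}) applies to each of them. Hence $f_l\le(t-2)(g_l-f_l)$, which is (\ref{eq:d}). \qed
\end{proof}

\subsection{Properties of Linear Stable MSCR Codes}

For linear codes, the following inequality can be used in place of (\ref{eq:c}).

\begin{lemma}\label{lem:lin}
For a linear stable code and $l\le k-3$,
\begin{equation}\label{eq:c2}
2g_l\le f_l+f_{l+1}+\Delta_l+\frac{2(\sigma+2)}{l+1}\,c_l .
\end{equation}
\end{lemma}

\begin{proof}
Identify each variable with the space of linear forms that it determines. Split $D\cup\{i,j\}$ into a $k$-set $I\supset F\cup\{i,j\}$ and a set $B$ of size $\sigma+2$. The space of all forms is $\bigoplus_{m\in I}W_m$.

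Let $P=\bigoplus_{b\in B}W_b$ be the external direct sum. For $m\in I$, let $\pi_m:P\to W_m$ send a tuple to the $W_m$-component of its sum. For $G\subset I$, put $P_G=\bigoplus_{b\in B}S_b^G$. Lemma \ref{lem:prod} gives $\pi_m(P_h)\subset S_m^h$ for distinct $m,h\in I$. Define
\[
X=\pi_i(P_i),\qquad Y_i=P_i\cap\pi_i^{-1}(S_i^F),\qquad R_i^h=P_i\cap\pi_i^{-1}(S_i^h),
\]
and define $Y_j$ and $R_j^h$ in the same way. Note that $R_i^h\subset Y_i$ for $h\in F$.

The space $Z_F+S_D^i$ is the direct sum of subspaces of the $W_m$, $m\in I\setminus\{i,j\}$, and the subspace $(S_i^F\oplus S_j^F)+(\pi_i,\pi_j)(P_i)$ of $W_i\oplus W_j$. From this we read off
\begin{align}
H(W_i\mid Z_G,S_{D\cup j}^i)&=\dim W_i/(X+S_i^G)\qquad(G=F\text{ or }F\cup j),\label{eq:lin1}\\
H(S_j^i\mid Z_F,S_D^i)&=\dim S_j^{F\cup i}/(S_j^F+\pi_jY_i).\label{eq:lin2}
\end{align}
Consider the map induced by $(\pi_i,\pi_j)$,
\[
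\Phi:P\longrightarrow W_i/(S_i^F+\pi_iY_j)\ \oplus\ W_j/(S_j^F+\pi_jY_i).
\]
It vanishes on $P_F+Y_i+Y_j$. We bound $\dim\Phi(R_i^j+R_j^i)$ from both sides.

\textbf{1}. Let $(\xi,\zeta)\in S_i^j\oplus S_j^i$. By Lemma \ref{lem:pair}, there are $p\in P_i$ and $p'\in P_j$ with $(\pi_i,\pi_j)(p+p')=(\xi,\zeta)$. Since $\pi_ip'\in S_i^j$, we have $p\in R_i^j$. Similarly $p'\in R_j^i$. So $\Phi(R_i^j+R_j^i)$ contains the image of $S_i^j\oplus S_j^i$. By (\ref{eq:lin2}) and (\ref{eq:delta}), its average dimension is at least $2(g_l-f_l)$.

\textbf{2}. Let $Q=P_i\cap P_{F\cup j}$. Then $Q+P_F=P_{F\cup i}\cap P_{F\cup j}$, which is symmetric in $i$ and $j$. Let $\epsilon_i$ be the dimension of $R_i^j$ modulo $P_{F\cup j}+\sum_{h\in F}R_i^h$, and define $\epsilon_j$ symmetrically. A subspace of codimension $\epsilon_i$ in $R_i^j$ lies in $Q+Y_i$. A subspace of codimension $\epsilon_j$ in $R_j^i$ lies in $Q+P_F+Y_j$. Hence
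\[
\dim\Phi(R_i^j+R_j^i)\le\epsilon_i+\epsilon_j+\dim\Phi(Q).
\]
Moreover, $\pi_iQ\subset X\cap S_i^{F\cup j}$, so
\[
\dim\Phi(Q)\le\dim Q/(Q\cap Y_i)\le\dim\big((X+S_i^F)\cap S_i^{F\cup j}\big)/S_i^F .
\]
By (\ref{eq:lin1}), the right side has average $\Delta_l-f_l+f_{l+1}$.

\textbf{3}. Keep $i$, $I$, $B$ and $F'=F\cup j$ fixed, and let $j$ range over the $l+1$ elements of $F'$. In $P/P_{F'}$, the number $\epsilon_i$ is the dimension of one of the spaces $R_i^h$, $h\in F'$, modulo all the others. These $l+1$ numbers sum to at most $\dim P/P_{F'}=(\sigma+2)c(F')$. So $\epsilon_i$ and $\epsilon_j$ each have average at most $(\sigma+2)c_l/(l+1)$.

Combining the three parts gives (\ref{eq:c2}). \qed
\end{proof}

\section{MAIN RESULTS ON SECRECY CAPACITY}

In all statements below, $\sigma=d-k\ge1$, $n\ge d+t$ and $l_1+l_2<k$.

\subsection{Secrecy Capacity of Stable MSCR Codes}

\begin{theorem}\label{th:ach}
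Let $t\ge2$. There is $a>0$, depending only on $\sigma$ and $t$, with the following property. For all $n,k,l_1,l_2$ and every finite field with at least $n$ elements, some linear stable MSCR code over that field has
\[
B^{(s)}\ge\frac{a}{l_2+1}\,\lambda(M_0)^{l_2}\,(k-l_1-l_2)\alpha .
\]
\end{theorem}

\begin{proof}
Choose an integer $K_0\ge2$ with $q_0(1+2/K_0)<1/\sigma$, and apply Lemma \ref{lem:stable} with $K=K_0+l_2$. By (\ref{eq:qchoice}),
\[
(1+q)^{-l_2}\ge(1+q_0)^{-l_2}(1+2/K)^{-l_2}\ge\lambda(M_0)^{l_2}/8 .
\]
So we may take $a=1/(8K_0t^2)$. \qed
\end{proof}

\begin{theorem}\label{th:conv}
Let $t\ge3$. There is $b$, depending only on $\sigma$ and $t$, such that every stable MSCR code satisfies
\[
B^{(s)}\le b\,\lambda(M_2)^{l_2}\,(k-l_1-l_2)\alpha ,
\]
and every linear stable MSCR code satisfies
\[
B^{(s)}\le b\,(l_2+1)^b\,\lambda(M_1)^{l_2}\,(k-l_1-l_2)\alpha .
\]
\end{theorem}

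\begin{proof}
By Lemma \ref{lem:prod}, $\rho\le c_{l_2}/\alpha$. The cases $l_2<t$ are covered by increasing $b$, so we assume $k>l_2\ge t$. For general stable codes, put
\[
M=M_2,\qquad \epsilon=0,\qquad \Theta_l=(\sigma+t-1)c_{l+1}-(t-1)f_l .
\]
For linear stable codes, put
\[
M=M_1,\qquad \epsilon=(t-3)(\sigma+2),\qquad \Theta_l=(\sigma+2)c_{l+1}+\tfrac{t-3}2c_l-\tfrac{t+1}2f_l .
\]
We claim that in both cases
\begin{align}
0\le\Theta_l&\le\sigma c_l+M\Delta_{l-1}&&(t-1\le l\le k-2),\label{eq:th1}\\
\Theta_l-\Theta_{l+1}&\ge c_{l+1}-\epsilon c_l/(l+1)&&(t-1\le l\le k-3).\label{eq:th2}
\end{align}
Nonnegativity follows from $f_l\le c_{l+1}\le c_l$. Inequality (\ref{eq:a}) at $l-1$ bounds $\Theta_l-\sigma c_l$, in the two cases respectively, by
\[
\tfrac{\sigma(t-1)}2\Delta_{l-1}+\tfrac{\sigma(t-3)}2\Delta_l
\qquad\text{and}\qquad
\tfrac{\sigma(t+1)}4\Delta_{l-1}+\tfrac{(\sigma+2)(t-3)}4\Delta_l .
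\]
In each case the coefficients are nonnegative and sum to $M$. Since $\Delta_l\le\Delta_{l-1}$, this proves (\ref{eq:th1}).

For (\ref{eq:th2}) in the general case, add (\ref{eq:b}), (\ref{eq:d}) and $t-3$ times (\ref{eq:c}). In the linear case, add (\ref{eq:b}), (\ref{eq:d}) and $(t-3)/2$ times (\ref{eq:c2}). In both sums $g_l$ cancels, and what remains is (\ref{eq:th2}).

Now let $q=q(M)$, so that $\sigma+qM=1/q$, and define
\[
\Psi_l=\Theta_l+c_l+qMc_{l-1}\ \ge\ c_l .
\]
From (\ref{eq:th1}) and (\ref{eq:th2}) we obtain
\[
\Psi_l\le\Big(1+\frac1q\Big)(c_l+qM\Delta_{l-1}),\qquad
\Psi_l-\Psi_{l+1}\ge c_l+qM\Delta_{l-1}-\frac{\epsilon c_l}{l+1}.
\]
Therefore
\[
\Psi_{l+1}\le\Big(\lambda(M)+\frac{\epsilon}{l+1}\Big)\Psi_l\qquad(t-1\le l\le k-3).
\]
The ratio $\Psi_{t-1}/\alpha$ is bounded in terms of $\sigma$ and $t$. Multiplying the inequalities gives
\[
c_l/\alpha\le b'(l+1)^{\epsilon/\lambda(M)}\lambda(M)^l\qquad(t-1\le l\le k-2),
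\]
where $b'$ depends only on $\sigma$ and $t$. The remaining case $l_2=k-1$ follows from $c_{k-1}\le c_{k-2}$. \qed
\end{proof}

Fix $\sigma$ and $t$, and let $l_2\to\infty$ with $n,k,l_1$ varying in any admissible way. Let $\rho^*$ be the supremum of $\rho$ over stable codes with the given parameters and any node size. Call any limit point of $-l_2^{-1}\ln\rho^*$ a \emph{secrecy exponent}.

\begin{corollary}\label{cor}
Let $t\ge2$, and put
\[
\mathcal E_0=\ln\Big(1+\frac2{\sigma+\sqrt{\sigma^2+2\sigma(t-1)}}\Big).
\]
For $t=2,3$, the only secrecy exponent is $\mathcal E_0$. For $t\ge4$, every secrecy exponent lies in $[\mathcal E_0/\sqrt2,\ \mathcal E_0]$. If only linear stable codes are allowed, it lies in $[\mathcal E_0/\sqrt{1+1/\sigma},\ \mathcal E_0]$. In every case it is within absolute constant factors of $1/\sqrt{\sigma(\sigma+t)}$.
\end{corollary}

\begin{proof}
We have $\mathcal E_0=-\ln\lambda(M_0)$, so Theorem \ref{th:ach} gives the upper bounds. For $t=2$ we have $\lambda(M_0)^2=\sigma/(\sigma+2)$, and Lemma \ref{lem:cut} gives the lower bound.

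For $t\ge3$, use Theorem \ref{th:conv}. If $M\ge M_0$, then (\ref{eq:q}) and the concavity of the logarithm give
\[
\frac{\ln(1+q(M_0))}{\ln(1+q(M))}\le\frac{q(M_0)}{q(M)}\le\sqrt{\frac M{M_0}} .
\]
Here $M_2/M_0<2$ and $M_1/M_0<1+1/\sigma$, and both ratios equal $1$ when $t=3$.

Finally, $q_0\ln2\le\mathcal E_0\le q_0$ and $1/\sqrt2\le q_0\sqrt{\sigma(\sigma+t)}\le2$. \qed
\end{proof}

\subsection{Exact Secrecy Capacity for Two Failures}

\begin{theorem}\label{th:two}
Let $t=2$, and let $l_2\ge2$ be even. Every MSCR code, stable or not and linear or not, satisfies
\[
B^{(s)}\le(k-l_1-l_2)\,\alpha\,\Big(\frac{d-k}{d-k+2}\Big)^{l_2/2}.
\]
Over every finite field with at least $n$ elements, one linear code attains equality for all $l_1$ and all even $l_2$.
\end{theorem}

\begin{proof}
Combine Lemmas \ref{lem:cut} and \ref{lem:unst}. \qed
\end{proof}

\subsection{Specific Calculations}

Take $d=k+1$. Asymptotically, each further node whose repairs are observed multiplies the optimal $\rho$ by $1/2$ for linear MSR codes. For stable MSCR codes, the factor is $1/\sqrt3$ when $t=2$ and $(\sqrt5-1)/2$ when $t=3$.

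To see the size of the gap for larger $t$, take $\sigma=t=10$. Our codes attain the factor $0.9304$. The upper bounds are $0.9314$ for linear stable codes and $0.9384$ for all stable codes. The MSR factor is $0.9091$.

\begin{remark}
For $t=3$, stable codes cannot reach the rate of the cut-set argument in Lemma \ref{lem:cut}. Indeed, $\sigma q_0(1+q_0)=1$ gives $(1+q_0)^3=1+3/\sigma+q_0^3$, so $\lambda(M_0)^3<\sigma/(\sigma+3)$.
\end{remark}

\section{CONCLUSION}

For $d>k$, the best secrecy capacity of stable MSCR codes decays exponentially in $l_2$, with an exponent of order $1/\sqrt{(d-k)(d-k+t)}$. We found this exponent exactly for two and three failures. For two failures and even $l_2$, we found the exact optimum over all MSCR codes.

Three questions remain. First, for $t\ge4$ our bounds differ by the factors in Corollary \ref{cor}, and we do not know whether $\mathcal E_0$ is the true exponent. Second, for $t\ge3$ we do not know whether unstable codes can have a smaller exponent than stable ones. Third, our node sizes are at least exponential in $n$, and we have not tried to minimize them.

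\end{document}
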